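\documentclass[onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,dsfont,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\def\T{\top}

\begin{document}
\begin{frontmatter}

\title{Exact convergence rates for the relaxations of minimum dwell-time conditions for linear positive impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clock-dependent minimum dwell-time conditions for a linear positive impulsive system are checked through a piecewise linear, a Handelman or a sum of squares relaxation of order $d$. We determine how fast the computed dwell-times approach their common limit $T^*$. The flow matrix $A$ is assumed irreducible and Hurwitz stable, the jump matrix $J$ has no zero row, and $T^*>0$. The piecewise linear error is always of exact order $1/d$. The polynomial relaxations obey a dichotomy. If $Je^{AT^*}$ has spectral radius one, both converge superexponentially, and we obtain asymptotic equivalents under a further strict inequality. Otherwise, nearly optimal certificates have a boundary layer, and the relative errors are asymptotic to $K/d$ and $j_0^2K/d^2$. Here $K\in(0,1)$ is the value of a linear program and $j_0$ is the first positive zero of the Bessel function of order zero. One additional vector variable removes the layer and restores superexponential convergence. We also show that, at every order and for every system, the Handelman relaxation is at least as accurate as the piecewise linear one on a uniform grid. The formulas are compared with published computations.
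\end{abstract}

\end{frontmatter}

\section{Introduction}

Stability tests for linear positive systems often reduce to linear programs, because linear copositive Lyapunov functions can be used \cite{Farina}. This remains true under a minimum dwell-time constraint, for switched systems \cite{Zappavigna} as well as for impulsive systems \cite{Briat17}. Like their quadratic predecessors \cite{Geromel}, these tests contain a matrix exponential, which is an obstacle to robust analysis and to design. Clock-dependent conditions \cite{Allerhand,Briat13,Briat15} replace the exponential by a differential inequality whose unknown is a function. That function must then be sought in a finite-dimensional family.

For positive impulsive systems, Briat \cite{Briat17} proposed three such relaxations. The first uses piecewise linear functions, following Allerhand and Shaked \cite{Allerhand}. The other two use polynomials, with the differential inequality certified either by Handelman products \cite{Handelman} or by sums of squares (SOS). Relaxations of this kind are known to be asymptotically exact \cite{Xiang,Briat15,Briat17,Briat20}, and they have been compared numerically \cite{Briat16,Briat17}. To our knowledge, their rates of convergence have not been determined. The computations in \cite[Table 1]{Briat17} invite the question: a Handelman linear program of degree 7 is accurate to four decimals there, while a discretization of order 151 is not.

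The general theory of polynomial optimization does not explain this behavior. For a fixed polynomial, it gives an $O(1/d)$ error for Handelman certificates on a box \cite{deKlerk10}, and a sharp $O(1/d^2)$ error for SOS certificates on a bounded subset of the line with an arbitrary description \cite{Henrion}. The upper bounds for SOS approximations of optimal control problems in \cite{Korda,Schlosser} are at best algebraic. In the present problem the polynomial is itself the unknown, and the relevant question is how well a polynomial supersolution of a differential equation can meet given boundary conditions.

We answer it for the minimum dwell-time conditions of \cite{Briat17}. Let $T^*$ be the threshold of the unrelaxed test. Suppose that the flow matrix $A$ is irreducible and Hurwitz stable, that the jump matrix $J$ has no zero row and that $T^*>0$. Then $\rho(Je^{AT^*})\le1$, with equality when periodic impulses already show that the test is tight. The relative errors on $T^*$ at order $d$ are as follows, where $\alpha=\max_i|A_{ii}|$.
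\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
 & Piecewise linear & Handelman & SOS\\
\hline\hline
$\rho(Je^{AT^*})=1$ & $\sim L/d$ & $O((\alpha T^*)^d/d!)$ & $O((\alpha T^*)^d/d!)$\\
$\rho(Je^{AT^*})<1$ & $\sim L/d$ & $\sim K/d$ & $\sim j_0^2K/d^2$\\
\hline
\end{tabular}
\end{center}
The constants are explicit. In the first row, we also obtain asymptotic equivalents when the limiting Lyapunov function decreases strictly along the flow. The SOS error is then smaller than the Handelman error by a factor of order $\sqrt d\,2^{-d}$.

The systems in \cite[Table 1]{Briat17} belong to the first row. The second row holds on a nonempty open set of systems. It comes from a boundary layer: the limiting certificate is discontinuous at the end of the clock interval. Allowing this discontinuity costs one vector variable and gives a linear programming hierarchy that is superexponential in both rows. We further prove a comparison valid at every order. Replacing the two piecewise linear constraints at each interior node by a suitable average of them produces exactly the Handelman program.

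The proofs combine linear programming duality with two extremal problems for nonnegative polynomials. For these we rely on classical results on orthogonal polynomials \cite{Szego}. The relation between SOS densities and extreme zeros, which brings in $j_0$, was used for another hierarchy by de Klerk and Laurent \cite{deKlerk20}. The identification of Handelman certificates with Bernstein coefficients is standard; see e.g. \cite{BenSassi}.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the relaxations and describes the unrelaxed test at its threshold. Section \ref{sec:comp} compares the relaxations at a fixed order, and Section \ref{sec:rates} establishes their rates. The boundary layer is removed in Section \ref{sec:dec}.\\

\noindent\textbf{Notations.} Inequalities, minima, the absolute value $|x|$ and the parts $x^\pm=\max(\pm x,0)$ are componentwise. We write $\one$ for the vector of ones, $\rho$ for the spectral radius and $\|\cdot\|$ for the $\infty$-norm. The relation $a_d\sim b_d$ means $a_d/b_d\to1$ as $d\to\infty$. The Bernstein polynomials are $b_{k,d}(s)=\binom dk s^k(1-s)^{d-k}$. The number $j_0\approx2.4048$ is the first positive zero of the Bessel function of the first kind of order zero.

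\section{Preliminaries}\label{sec:prelim}

We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t),\ t\ne t_k,\qquad x(t_k^+)=Jx(t_k),
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is Metzler and $J\ge0$. Set $M=A^\T$, $G=J^\T$ and $\alpha=\max_i|A_{ii}|$. Since $M+\alpha I\ge0$, we have $e^{tM}\ge e^{-\alpha t}I$ for $t\ge0$.

By \cite[Theorem 3.7]{Briat17}, the system is asymptotically stable under minimum dwell-time $T$ if some $\lambda>0$ satisfies
\begin{equation}\label{eq:LP}
M\lambda<0,\qquad e^{TM}G\lambda<\lambda.
\end{equation}
Let $T^*$ be the infimum of the $T>0$ for which this is possible. As $M\lambda<0$ gives $e^{tM}\lambda\le\lambda$, every $T>T^*$ is feasible.

We write the clock-dependent form of \eqref{eq:LP}, statement (f) of the same theorem, with the normalized clock $s=\tau/T$. It asks for a function $\zeta:[0,1]\to\mathbb{R}^n$ with $\zeta(1)>0$ such that
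\begin{equation}\label{eq:flow}
r:=\dot\zeta-TM\zeta\ge0\quad\text{on }[0,1]
\end{equation}
and
\begin{equation}\label{eq:bc}
M\zeta(1)<0,\qquad G\zeta(1)<\zeta(0).
\end{equation}
We call $r$ the \emph{residual} of $\zeta$. The \emph{excess} of $\zeta$ is
\begin{equation}\label{eq:excess}
\Gamma(\zeta):=\zeta(1)-e^{TM}\zeta(0)=\int_0^1e^{(1-s)TM}r(s)\,ds.
\end{equation}
It is nonnegative under \eqref{eq:flow}, so \eqref{eq:flow}--\eqref{eq:bc} imply \eqref{eq:LP} with $\lambda=\zeta(1)$.

Let $\cK^H_d$ be the cone generated by $b_{0,d},\ldots,b_{d,d}$. Let $\cK_d^S$ be the cone of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. Both families satisfy $\cK_d\subset\cK_{d+1}$ and $s\cK_d\subset\cK_{d+1}$. The relaxations of \cite[Section 3.6]{Briat17} correspond to the following convex cones:
\begin{itemize}
\item $\cZ^P_d(T)$ consists of the continuous functions that are affine and satisfy \eqref{eq:flow} on each piece $[k/d,(k+1)/d]$.
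\item For $X\in\{H,S\}$, $\cZ^X_d(T)$ consists of the vector polynomials of degree at most $d$ whose residual has all its components in $\cK^X_d$.
\end{itemize}
Indeed, the Handelman products $s^i(1-s)^l$, $i+l\le d$, generate $\cK^H_d$. By the Markov--Luk\'acs theorem, the SOS program with parameter $d_s$ in \cite{Briat17} is the case $X=S$, $d=2d_s$. For $X\in\{P,H,S\}$ we define
\[
T^X_d=\inf\{T>0:\ \text{some }\zeta\in\cZ_d^X(T)\text{ with }\zeta(1)>0\text{ satisfies \eqref{eq:bc}}\}\ \ge T^*.
\]

The rates will be obtained under the following hypothesis.
\begin{assumption}\label{ass}
The Metzler matrix $A$ is irreducible and Hurwitz stable, the nonnegative matrix $J$ has no zero row, and $T^*>0$.
\end{assumption}
Under this assumption, $-M^{-1}>0$ and $e^{tM}>0$ for $t>0$ \cite{Berman}. Hence every $\lambda\ne0$ with $M\lambda\le0$ is positive, and the requirement $\zeta(1)>0$ follows from \eqref{eq:bc}. We set
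\[
\eps_d^X=\frac{T_d^X}{T^*}-1,\qquad N=T^*M,\qquad B=e^NG>0,\qquad \chi=-M^{-1}\one.
\]
The constant function $\chi$ has residual $T\one$.

The next result describes the solutions and the multipliers of \eqref{eq:LP} at the threshold.
\begin{proposition}\label{prop:crit}
Under Assumption \ref{ass}, the following statements hold:
\begin{enumerate}[(a)]
\item No $\lambda$ satisfies $M\lambda\le0$ and $B\lambda<\lambda$. The solutions of $M\lambda\le0$, $B\lambda\le\lambda$ are the nonnegative multiples of a vector $\lambda^*>0$ with $\one^\T\lambda^*=1$.
\item Define
\[
z^*=G\lambda^*,\qquad \zeta^*(s)=e^{sN}z^*,\qquad \mu=\lambda^*-\zeta^*(1)\ge0.
\]
Then $\rho(Je^{AT^*})\le1$, with equality if and only if $\mu=0$.
\item Call $p\ge0$, $p\ne0$, a multiplier if $p^\T(I-B)=y^\T M$ for some $y\ge0$. Every multiplier satisfies $p^\T\mu=y^\T M\lambda^*=0$ and $-p^\T\dot\zeta^*(1)>0$. The set $\cD$ of multipliers with $-p^\T\dot\zeta^*(1)=1$ is a nonempty polytope.
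\item The number $K:=\max_{p\in\cD}p^\T N\mu$ belongs to $(0,1)$ when $\mu\ne0$.
\item If $p^\T v<0$ for all $p\in\cD$, then some $\lambda_1$ satisfies $M\lambda_1<0$ and $(I-B)\lambda_1>v$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof of (a):} If $M\lambda\le0$ and $B\lambda<\lambda$, adding a small positive multiple of $\chi$ to $\lambda$ solves \eqref{eq:LP} at $T^*$, and hence slightly below $T^*$. This is impossible. A vector $\lambda^*$ is obtained as a limit point of normalized solutions of \eqref{eq:LP} as $T\downarrow T^*$.

Suppose that $\lambda,\lambda'$ are two nonproportional solutions. Scale them so that $\lambda'\le\lambda$ with equality in some component. Then $B\lambda'<B\lambda\le\lambda$, so $B\lambda'\le\theta\lambda$ for some $\theta\in(0,1)$. Since $M$ is Metzler, $\lambda''=\min(\lambda',\theta\lambda)$ satisfies $M\lambda''\le0$. Moreover $\lambda''\le\lambda'$ and $\lambda''\ne\lambda'$. Hence $B\lambda''<B\lambda'\le\lambda''$, a contradiction.

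\noindent\textbf{Proof of (b):} Multiply $\mu=(I-B)\lambda^*$ by the positive left Perron vector of $B=(Je^{AT^*})^\T$.

\noindent\textbf{Proof of (c) and (d):} A multiplier satisfies $0\le p^\T\mu=y^\T M\lambda^*\le0$, so both terms vanish. If $p_i>0$, then $\mu_i=0$ and therefore $(N\mu)_i\ge0$. Thus
\begin{equation}\label{eq:plus}
p^\T N\mu=p^\T(N\mu)^+\ge0.
\end{equation}
Choose $i$ with $(M\lambda^*)_i<0$. Then $y_i=0$, so $p_i=(B^\T p)_i+(M^\T y)_i>0$. It follows that
\[
-p^\T\dot\zeta^*(1)=p^\T N\mu-p^\T N\lambda^*>p^\T N\mu\ge0.
\]
Hence $\cD$ is a bounded section of a polyhedral cone, and $p^\T N\mu<1$ on $\cD$.

Tucker's theorem \cite{Tucker} states that, for any real matrix $Q$, there are vectors $x$ and $u\ge0$ with $Qx\ge0$, $Q^\T u=0$ and $Qx+u>0$. Apply it to the matrix with block rows $I-B$ and $-M$, and write $u=(p,y)$. By (a), $x$ is a nonnegative multiple of $\lambda^*$, and $\mu$ has a zero component. So $p$ is a multiplier that is positive wherever $\mu$ vanishes. If $\mu\ne0$, irreducibility gives $l,i$ with $\mu_l=0$, $\mu_i>0$ and $M_{li}>0$. Then $p^\T N\mu>0$.

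\noindent\textbf{Proof of (e):} Otherwise the system $(I-B)\lambda-tv>0$, $-M\lambda>0$, $t>0$ has no solution. Gordan's theorem of the alternative gives a nonzero $(p,y,\theta)\ge0$ with $p^\T(I-B)=y^\T M$ and $p^\T v=\theta$. Since $M$ is invertible, $p\ne0$. Thus $p$ is a multiplier with $p^\T v\ge0$, contrary to the hypothesis.
\end{proof}

For $p\in\cD$, we write $w_p(s)=e^{(1-s)N^\T}p$. This function is positive on $[0,1)$.

\section{Comparison of the relaxations at a fixed order}\label{sec:comp}

The comparison rests on convexity alone, and does not need Assumption \ref{ass}.
\begin{theorem}[Averaging the nodal constraints]\label{th:dom}
Let $V$ be a finite-dimensional real vector space and let $\mathcal C\subset V\times V$ be convex. Given $c_0,\ldots,c_d\in V$, set $v_k=d(c_{k+1}-c_k)$ and suppose that
\[
(c_k,v_k)\in\mathcal C\quad\text{and}\quad(c_{k+1},v_k)\in\mathcal C,\qquad k=0,\ldots,d-1.
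\]
Then $Z=\sum_kc_kb_{k,d}$ satisfies $Z(0)=c_0$ and $Z(1)=c_d$, and all the degree-$d$ Bernstein coefficients of $(Z,\dot Z)$ lie in $\mathcal C$. In particular,
\begin{equation}\label{eq:order}
T^*\le T^S_d\le T^H_d\le T^P_d\qquad\text{for all }d\ge1.
\end{equation}
\end{theorem}
\begin{proof}
We have $\dot Z=\sum_{k<d}v_kb_{k,d-1}$ and $b_{k,d-1}=\frac{d-k}{d}b_{k,d}+\frac{k+1}{d}b_{k+1,d}$. The $k$-th coefficient of $(Z,\dot Z)$ is therefore
\[
\frac kd\,(c_k,v_{k-1})+\frac{d-k}{d}\,(c_k,v_k)\in\mathcal C,
\]
where a term with zero weight is omitted. With $\mathcal C=\{(c,v):v\ge TMc\}$, this maps $\cZ_d^P(T)$ into $\cZ^H_d(T)$ and preserves the end values. Finally, $\cK_d^H\subset\cK_d^S$.
\end{proof}

The flow constraints of the Handelman program are thus
\begin{equation}\label{eq:avg}
k(c_k-c_{k-1})+(d-k)(c_{k+1}-c_k)\ge TMc_k,\qquad k=0,\ldots,d.
\end{equation}
The unknowns are those of the piecewise linear program, with $d+1$ vector inequalities in place of $2d$.

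\begin{remark}[Other conditions]
The space $V$ may contain Lyapunov matrices and controller variables, and $\mathcal C$ may be defined by linear matrix inequalities at the vertices of an uncertainty polytope. The theorem therefore also applies to the discretized quadratic stability conditions of \cite{Allerhand}. It does not cover constraints imposed on only a part of the clock interval, such as those for range dwell-time.
\end{remark}

\section{Convergence rates under minimum dwell-time}\label{sec:rates}

Assumption \ref{ass} holds throughout this section. The rates are stated in Section \ref{sec:main}. Sections \ref{sec:ext}--\ref{sec:nec} prepare the proof, which is completed in Section \ref{sec:proof}. Examples follow in Section \ref{sec:ex}.

\subsection{Main result}\label{sec:main}

Define
\[
\kappa_d^H=\frac{1}{(d+1)\binom{d}{\lfloor d/2\rfloor}}\sim\frac{\sqrt{2\pi/d}}{2^{d+1}},\qquad \kappa_d^S=\frac{2\pi}{4^{d+1}}.
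\]
For a weight $w$ on $[0,1]$, define
\[
\omega^H(w)=w(\tfrac12),\qquad \omega^S(w)=\exp\left(\frac1\pi\int_0^1\frac{\log w(s)}{\sqrt{s(1-s)}}\,ds\right).
\]
These two maps act componentwise on vector-valued weights.

\begin{theorem}[Convergence rates]\label{th:main}
Under Assumption \ref{ass}, the following statements hold as $d\to\infty$:
\begin{enumerate}[(a)]
\item We have $\eps_d^P\sim L/d$, where
\[
L:=\max_{p\in\cD}\left\{p^\T N\mu+\frac12\int_0^1w_p(s)^\T|\ddot\zeta^*(s)|\,ds\right\}>K\ge0.
\]
\item If $\rho(Je^{AT^*})<1$, then $0<K<1$ and
\[
\eps_d^H\sim\frac Kd,\qquad \eps_d^S\sim\frac{j_0^2K}{d^2}.
\]
\item If $\rho(Je^{AT^*})=1$, then $\eps^S_d\le\eps_d^H=O\big((\alpha T^*)^d/d!\big)$.
\item If $\rho(Je^{AT^*})=1$ and $M\lambda^*<0$, then $\cD$ consists of one vector $p>0$, and
\begin{equation}\label{eq:E}
\eps_d^X\sim E_d^X:=\frac{\kappa_d^X}{d!}\,\omega^X(w_p)^\T\left|N^{d+1}\zeta^*(\tfrac12)\right|,\qquad X\in\{H,S\}.
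\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Two extremal problems}\label{sec:ext}

The first problem measures how closely a residual can concentrate at $s=1$. Set $\delta_d^P=\delta_d^H=1/d$ and $\delta_d^S=j_0^2/d^2$. Integrals without limits are over $[0,1]$.

\begin{lemma}\label{lem:conc}
Let $X\in\{H,S\}$. Then
\[
\sigma_d^X:=\min\left\{\int(1-s)\varphi:\ \varphi\in\cK_d^X,\ \int\varphi=1\right\}\sim\delta_d^X.
\]
Moreover, there are $\varphi_d\in\cK_d^X$ with $\int\varphi_d=1$, $\int(1-s)\varphi_d\sim\delta_d^X$ and $\int(1-s)^2\varphi_d=o(\delta^X_d)$.
\end{lemma}
\begin{proof}
The probability density $(d+1)b_{k,d}$ has mean $(k+1)/(d+2)$. Hence $\sigma_d^H=1/(d+2)$. The minimizer $\varphi_d=(d+1)s^d$ satisfies $\int(1-s)^2\varphi_d=2/((d+2)(d+3))$.

For $X=S$, put $x=2s-1$ and $m=\lfloor d/2\rfloor+1$. Let $x_m$ be the largest zero of the Legendre polynomial $P_m$. We have $m\arccos x_m\to j_0$ \cite[Theorem 8.1.2]{Szego}, so $(1-x_m)/2\sim\delta_d^S$. Gauss quadrature with $m+1$ nodes has positive weights and is exact for $(1-s)\varphi$. Thus $\sigma_d^S\ge(1-x_{m+1})/2$.

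Conversely, take $\varphi_d$ proportional to $(P_m(x)/(x-x_m))^2$. By the $m$-node rule, this polynomial has integral $2/(1-x_m^2)$ over $[-1,1]$, and the associated probability law of $x$ has mean $x_m$. Since $\int_{-1}^1P_m^2=2/(2m+1)$, its variance is $(1-x_m^2)/(2m+1)=O(d^{-3})$.
\end{proof}

The second problem measures the cost of a prescribed leading coefficient. For a scalar or vector polynomial of degree at most $d$, write $\varphi=\sum_{l=0}^d\varphi_{[l]}(s-\frac12)^{d-l}$.

\begin{lemma}\label{lem:lead}
Let $X\in\{H,S\}$. The following statements hold:
\begin{enumerate}[(a)]
\item For every continuous $w>0$ on $[0,1]$ and for either sign,
\[
\min\left\{\int w\varphi:\ \varphi\in\cK_d^X,\ \varphi_{[0]}=\pm1\right\}\sim\kappa_d^X\omega^X(w).
\]
\item There is an absolute constant $C$ such that $\kappa_d^X|\varphi_{[l]}|\le Cd^{l/2}\int\varphi$ for all $d\ge1$, $\varphi\in\cK_d^X$ and $0\le l\le d$.
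\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lfloor d/2\rfloor$. For integers $0\le t\le m$, we have
\begin{equation}\label{eq:binom}
\binom{d}{m-t}\Big/\binom dm=\prod_{i=0}^{t-1}\frac{m-i}{d-m+i+1}\le\prod_{i=0}^{t-1}\left(1-\frac{2i+1}{d}\right)\le e^{-t^2/d}.
\end{equation}

\noindent\textbf{Proof of (a):} The leading coefficient of $b_{k,d}$ is $(-1)^{d-k}\binom dk$. For $X=H$, the minimum is therefore the least value of
\[
\kappa_d^H\,\frac{\binom dm}{\binom dk}\int(d+1)b_{k,d}\,w
\]
over the $k$ of the appropriate parity. The density $(d+1)b_{k,d}$ has variance $O(1/d)$, uniformly in $k$. Taking $|k-d/2|\le1$ gives the upper estimate. By \eqref{eq:binom} and $\min w>0$, a minimizing $k$ is $d/2+O(\sqrt d)$, which gives the lower estimate.

For $X=S$, the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Szego} gives $\varphi=u_+q_+^2+u_-q_-^2$, with both terms of degree at most $d$. Here $(u_+,u_-)=(1,s(1-s))$ for even $d$, and $(u_+,u_-)=(s,1-s)$ for odd $d$. The first term contributes nonnegatively to $\varphi_{[0]}$ and the second nonpositively. The minimum is thus that of $\int wu_\pm q^2$ over the monic $q$ with $\deg(u_\pm q^2)=d$.

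We now use Szeg\H{o}'s theorem \cite[Theorem 12.7.1]{Szego}, transported to $[0,1]$. If $W\ge0$ and $\log W(s)/\sqrt{s(1-s)}$ are integrable, the minimum of $\int Wq^2$ over the monic $q$ of degree $k$ is asymptotic to $\frac\pi2 16^{-k}\omega^S(W)$. The map $\omega^S$ is multiplicative, and $\omega^S(s)=\omega^S(1-s)=1/4$. All four cases therefore give $\frac\pi24^{-d}\omega^S(w)=\kappa^S_d\omega^S(w)$.

\noindent\textbf{Proof of (b):} Put $x=2s-1$. By Cauchy's estimates, it suffices to prove that
\begin{equation}\label{eq:circle}
\kappa_d^X|\varphi|\le C\,2^{-d}d^{d/2}\int\varphi\qquad\text{on the complex circle }|x|=\sqrt d.
\end{equation}
For $X=H$, linearity and symmetry reduce this to $\varphi=b_{k,d}$ with $k=m-t$, $t\ge0$. On the circle,
\[
|b_{k,d}|=2^{-d}\binom dk|1-x^2|^k|1-x|^{d-2k}\le2^{-d}\binom dk d^{d/2}e^{1/2+(2t+1)/\sqrt d}.
\]
Since $\int b_{k,d}=1/(d+1)$, inequality \eqref{eq:binom} gives \eqref{eq:circle} with $C=e^{5/2}$.

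For $X=S$, expand $\varphi=\sum_{k\le d}c_kU_k(x)$ in Chebyshev polynomials of the second kind. Orthogonality and the bound $|U_k(x)|\sqrt{1-x^2}\le1$ on $[-1,1]$ give $|c_k|\le\frac4\pi\int\varphi$. On the circle, the recurrence $U_{k+1}=2xU_k-U_{k-1}$ gives $|U_k|\le(\sqrt d+\sqrt{d+1})^k$. Hence $\sum_{k\le d}|U_k|\le2e^{1/4}2^dd^{d/2}$, and \eqref{eq:circle} follows.
\end{proof}

\subsection{Construction of certificates}

We first approximate a solution of the flow equation. Assumption \ref{ass} is not used in this step.
\begin{lemma}\label{lem:taylor}
Let $M$ be Metzler, $\lambda>0$, $M\lambda\le0$ and $0\le z\le c\lambda$. Set $\beta=2c(\alpha T)^{d+1}/d!$ with $d\ge1$. Then some $\zeta\in\cZ^H_d(T)$ satisfies
\[
\tfrac12\beta\lambda\le\zeta(0)-z\le\tfrac32\beta\lambda,\qquad \zeta(1)\le e^{TM}z+\tfrac52\beta\lambda.
\]
\end{lemma}
\begin{proof}
Use the norm $\max_i|x_i|/\lambda_i$. In this norm, $M$ has norm at most $2\alpha$, and $e^{tM}$ has norm at most one for $t\ge0$. Let $q$ be the Taylor polynomial of degree $d$ of $f(s)=e^{sTM}z$ at $s=\frac12$. Since $f^{(d+1)}$ has norm at most $c(2\alpha T)^{d+1}$, the difference $q-f$ has norm at most $\beta/2$ on $[0,1]$. The residual of $q$ is
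\[
-\frac{(s-\frac12)^d}{d!}f^{(d+1)}(\tfrac12),\qquad\text{where}\quad(s-\tfrac12)^d=2^{-d}\sum_{k=0}^d(-1)^{d-k}b_{k,d}.
\]
Its Bernstein coefficients are thus at least $-\beta\lambda$. The residual of $\beta(1+s)\lambda$ has Bernstein coefficients at least $\beta\lambda$. Take $\zeta=q+\beta(1+s)\lambda$.
\end{proof}

We next approximate a solution followed by an upward jump at $s=1$.
\begin{lemma}\label{lem:reach}
Let $X\in\{P,H,S\}$, $T_d\to T^*$, $z\in\mathbb{R}^n$ and $\gamma\in\mathbb{R}^n_{\ge0}$. For large $d$, there are $\zeta_d\in\cZ_d^X(T_d)$ with
\[
\zeta_d(0)=z+o(\delta_d^X),\qquad\Gamma(\zeta_d)=\gamma+\delta_d^X\Lambda^X+o(\delta_d^X),
\]
where
\[
\Lambda^H=\Lambda^S=N\gamma,\qquad\Lambda^P=(N\gamma)^++\frac12\int e^{(1-s)N}\left|N^2e^{sN}z\right|ds.
\]
\end{lemma}
\begin{proof}
Write $N_d=T_dM$.

\noindent\textbf{Case $X=P$:} Let $h=1/d$ and $f(s)=e^{sN_d}z$. Let $\psi$ solve $\dot\psi=N_d\psi+\frac12|\ddot f|$, $\psi(0)=0$. The functions $\ddot f$ and $\dot\psi$ are Lipschitz, uniformly in $d$. Interpolate $f+h\psi$ linearly at the nodes. At the left and right ends of a piece, the residual of the interpolant equals, respectively,
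\[
\tfrac h2(|\ddot f|+\ddot f)+O(h^2)\qquad\text{and}\qquad\tfrac h2(|\ddot f|-\ddot f)+O(h^2).
\]
The residual is affine on the piece. Adding $Ch^2\chi$ with $C$ large therefore gives an element of $\cZ_d^P(T_d)$. It has initial value $z+O(h^2)$ and excess $h\psi(1)+O(h^2)$.

Now consider the function that vanishes on $[0,1-h]$ and rises linearly to $v=\gamma+h(N_d\gamma)^++C'h^2\one$ at $s=1$. Its excess is $v$. Its residual at the left end of the last piece is $v/h\ge0$. At the right end, it is
\[
v/h-N_dv\ge h\left(C'\one-N_d(N_d\gamma)^+-C'hN_d\one\right),
\]
which is nonnegative for $C'$ large and $h$ small. The sum of the two functions has the required properties.

\noindent\textbf{Cases $X=H$ and $X=S$:} Let $k=\lfloor\sqrt d\rfloor$ and take the polynomial $\varphi=\varphi_{d-k}$ constructed in Lemma \ref{lem:conc}. Let $\mathcal I$ denote integration from $0$, and set
\[
u=z+\gamma\,\mathcal I\varphi,\qquad q=\sum_{i=0}^{k-1}N_d^i\,\mathcal I^iu.
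\]
Then $\deg q\le d$, $q(0)=z$ and
\[
\dot q-N_dq=\gamma\varphi-N_d^k\left(z\frac{s^{k-1}}{(k-1)!}+\gamma\,\mathcal I^k\varphi\right).
\]
The two scalar polynomials in the parentheses take values in $[0,1/(k-1)!]$ on $[0,1]$. For $X=H$ they are monomials, so their degree-$d$ Bernstein coefficients lie in the same interval. Hence $\zeta_d=q+\eta_d\chi$ belongs to $\cZ_d^X(T_d)$ for some $\eta_d=O(\|N_d\|^k/(k-1)!)=o(d^{-2})$. By \eqref{eq:excess}, Lemma \ref{lem:conc} and $\delta^X_{d-k}\sim\delta^X_d$,
\[
\Gamma(\zeta_d)=\int e^{(1-s)N_d}\gamma\,\varphi(s)\,ds+o(d^{-2})=\gamma+\delta_d^XN\gamma+o(\delta_d^X).
\]
\end{proof}

The following result converts an approximation of the limiting certificate into a bound on the dwell-time.
\begin{proposition}[Upper bounds]\label{prop:up}
Let $X\in\{P,H,S\}$, $g>0$, $0<\delta_d\to0$ and $T_d=T^*(1+g\delta_d)$. Suppose that $\hat\zeta_d\in\cZ_d^X(T_d)$ satisfy
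\[
\hat\zeta_d(0)=z^*+O(\delta_d),\qquad\Gamma(\hat\zeta_d)=\mu+\delta_d\Lambda_d,
\]
where $\Lambda_d$ is bounded and $\limsup_d\max_{p\in\cD}p^\T\Lambda_d<g$. Then $\eps_d^X\le g\delta_d$ for all large $d$.
\end{proposition}
\begin{proof}
Suppose that the conclusion fails along a subsequence. We may assume that, along it, $(\hat\zeta_d(0)-z^*)/\delta_d\to z_0$ and $\Lambda_d\to\Lambda$. The vector $v=\Lambda+g\dot\zeta^*(1)$ satisfies $p^\T v<0$ on $\cD$. Take $\lambda_1$ from Proposition \ref{prop:crit}(e). Choose $z_1>G\lambda_1$ so close to $G\lambda_1$ that $\gamma:=\lambda_1-e^Nz_1-v\ge0$.

Lemma \ref{lem:reach} provides $\tilde\zeta_d\in\cZ_d^X(T_d)$ with $\tilde\zeta_d(0)\to z_1-z_0$ and $\Gamma(\tilde\zeta_d)\to\gamma$. The function $\zeta_d=\hat\zeta_d+\delta_d\tilde\zeta_d$ belongs to $\cZ_d^X(T_d)$, and
\begin{align*}
\zeta_d(0)&=z^*+\delta_dz_1+o(\delta_d),\\
\zeta_d(1)&=e^{(1+g\delta_d)N}\zeta_d(0)+\mu+\delta_d(\Lambda+\gamma)+o(\delta_d)=\lambda^*+\delta_d\lambda_1+o(\delta_d).
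\end{align*}
Since $M\lambda^*\le0$, $M\lambda_1<0$, $G\lambda^*=z^*$ and $G\lambda_1<z_1$, the conditions \eqref{eq:bc} hold for large $d$ in the subsequence. This is a contradiction.
\end{proof}

\subsection{Structure of nearly optimal certificates}\label{sec:nec}

The lower bounds rest on the following description, which applies to all three classes.
\begin{proposition}[Lower bounds]\label{prop:low}
Let $T_d=T^*(1+t_d)$ with $0<t_d\to0$. Let $\zeta_d$ be continuous, piecewise $C^1$ solutions of \eqref{eq:flow}--\eqref{eq:bc} for $T=T_d$, with residuals $r_d$, normalized by $\one^\T\zeta_d(1)=1$. The following statements hold:
\begin{enumerate}[(a)]
\item For every $p\in\cD$, we have $\int w_p^\T r_d\le(1+o(1))t_d$.
\item The $\zeta_d$ are uniformly bounded, $\zeta_d(1)\to\lambda^*$ and $\int r_d\to\mu$. For each $b\in(0,1)$, we have $\int_0^br_d\to0$, $\zeta_d\to\zeta^*$ uniformly on $[0,b]$, and $\dot\zeta_d\to\dot\zeta^*$ in $L^1(0,b)$.
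\item If $\mu=0$, then $\int r_d=O(t_d)$ and $\zeta_d=\zeta^*+O(t_d)$ uniformly on $[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
The vector $\lambda_d=\zeta_d(1)$ solves \eqref{eq:LP} at $T_d$. Hence $\lambda_d\to\lambda^*$ by Proposition \ref{prop:crit}(a). Put $\nu_d=\zeta_d(0)-G\lambda_d>0$ and $N_d=(1+t_d)N$. Then
\begin{equation}\label{eq:id}
e^{N_d}\nu_d+\Gamma(\zeta_d)=\lambda_d-e^{N_d}G\lambda_d=(I-B)\lambda_d-t_d\dot\zeta^*(1)+o(t_d).
\end{equation}
Multiply by $p^\T$, $p\in\cD$. We have $p^\T(I-B)\lambda_d=y^\T M\lambda_d\le0$ and $e^{(1-s)N_d}\ge e^{-\alpha T^*t_d}e^{(1-s)N}$. Therefore
\begin{equation}\label{eq:dual}
w_p(0)^\T\nu_d+\int w_p^\T r_d\le(1+o(1))t_d,
\end{equation}
which proves (a).

Since $w_p>0$ on $[0,1)$, it follows that $\nu_d=O(t_d)$ and $\int_0^br_d=O(t_d)$. By \eqref{eq:id}, $\Gamma(\zeta_d)\to\mu$. As $\Gamma(\zeta_d)\ge e^{-\alpha T_d}\int r_d$, the mass of $r_d$ is bounded. It concentrates at $s=1$, so $\int r_d-\Gamma(\zeta_d)\to0$. The remaining claims in (b) follow from $\zeta_d(0)\to z^*$ and variation of constants.

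If $\mu=0$, then $\cD$ contains a positive left Perron vector of $B$, for which $w_p>0$ on $[0,1]$. So \eqref{eq:dual} gives $\int r_d=O(t_d)$, and \eqref{eq:id} gives $(I-B)\lambda_d=O(t_d)$. The kernel of $I-B$ is spanned by $\lambda^*$, and $\one^\T(\lambda_d-\lambda^*)=0$. Hence $\lambda_d-\lambda^*=O(t_d)$. Variation of constants now proves (c).
\end{proof}

\begin{remark}[Origin of the boundary layer]
If $\mu\ne0$, statement (b) shows that the certificates follow $\zeta^*$ and then climb by $\mu$ in a vanishing time. In particular, no certificate has zero residual when $T$ is close to $T^*$. The argument in \cite[Theorems 3.5 and 3.7]{Briat17} uses the zero-residual function $e^{(s-1)TM}\lambda$. This function needs $G\lambda<e^{-TM}\lambda$, which does not follow from \eqref{eq:LP} because $e^{-TM}$ need not be nonnegative. The lifted conditions nevertheless have threshold $T^*$, as Theorem \ref{th:main} confirms. The difficulty does not arise for quadratic Lyapunov functions, where the backward flow is a congruence and preserves the order.
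\end{remark}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

The bounds on $K$ come from Proposition \ref{prop:crit}. We have $L>K$ because $w_p>0$ on $[0,1)$ and the vector $\ddot\zeta^*(s)=N^2e^{sN}z^*$ is never zero.

\medskip\noindent\textbf{Upper bounds in (a) and (b):} Consider Lemma \ref{lem:reach} with $z=z^*$ and $\gamma=\mu$. By \eqref{eq:plus}, the maximum of $p^\T\Lambda^X$ over $\cD$ is $L$ for $X=P$, and $K$ for $X\in\{H,S\}$. For any larger $g$, apply the lemma with $T_d=T^*(1+g\delta_d^X)$. Proposition \ref{prop:up} gives $\eps_d^X\le g\delta_d^X$ for large $d$.

For the lower bounds in (a) and (b), we may therefore choose certificates $\zeta_d\in\cZ^X_d(T_d)$ as in Proposition \ref{prop:low}, with $t_d=\eps_d^X+o(\delta_d^X)$. Fix $p\in\cD$, write $w=w_p$, and fix an integer $k\ge\alpha T^*$. If $\mu_i>0$, then $p_i=0$ and $(N^\T p)_i\ge0$. Expand $w(s)=e^{-k(1-s)}e^{(1-s)(N^\T+kI)}p$ in nonnegative terms and use $s\le e^{-(1-s)}$. This gives
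\begin{equation}\label{eq:wlow}
w_i(s)\ge s^k(1-s)(N^\T p)_i\qquad\text{whenever }\mu_i>0.
\end{equation}

\medskip\noindent\textbf{Lower bound in (b):} We have $s^kr_{d,i}\in\cK^X_{d+k}$, and $\int s^kr_{d,i}\to\mu_i$ by Proposition \ref{prop:low}(b). Hence \eqref{eq:wlow} and Lemma \ref{lem:conc} yield
\[
(1+o(1))t_d\ge\int w^\T r_d\ge\sigma^X_{d+k}\sum_{i:\,\mu_i>0}(N^\T p)_i\int s^kr_{d,i}=\delta_d^X\left(p^\T N\mu+o(1)\right).
\]
Maximizing over $p$ proves (b).

\medskip\noindent\textbf{Lower bound in (a):} Let $h=1/d$ and $N_d=T_dM$. On each piece $I$, the residual is affine and nonnegative, with slope $-N_d\dot\zeta_d$. Therefore
\begin{equation}\label{eq:piece}
\int_Ir_d\ge\frac h2\int_I|N_d\dot\zeta_d|.
\end{equation}
Fix $b\in(0,1)$ and let $b_d=\lfloor bd\rfloor/d$. We split $h^{-1}\int w^\T r_d$ into three nonnegative parts.

The first is the integral over $[0,b_d]$. By \eqref{eq:piece}, the continuity of $w$ and the $L^1$ convergence of $\dot\zeta_d$, its lower limit is at least $\frac12\int_0^bw^\T|\ddot\zeta^*|$.

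The second comes from the components $l$ with $\mu_l=0$, on $[b_d,1]$. By \eqref{eq:piece}, its lower limit is at least
\[
\frac12\sum_{l:\,\mu_l=0}\Big(\min_{[b,1]}w_l\Big)\left|\big(N(\lambda^*-\zeta^*(b))\big)_l\right|.
\]
This tends to $\frac12p^\T N\mu$ as $b\uparrow1$.

The third comes from the components with $\mu_i>0$, on $[b_d,1]$. Outside the last piece, $1-s\ge h$. On the last piece $I$,
\[
\int_I(1-s)r_d=\frac h2\int_Ir_d+\frac{h^3}{12}N_d\dot\zeta_d=\frac h2\int_Ir_d+O(h^2),
\]
because $h\dot\zeta_d$ is bounded. By \eqref{eq:wlow} and $\int_{b_d}^1r_d\to\mu$, the lower limit of the third part is at least $\frac12b^kp^\T N\mu$.

Add the three bounds, let $b\uparrow1$ and maximize over $p$. Proposition \ref{prop:low}(a) gives $\liminf d\,\eps_d^P\ge L$.

\medskip\noindent\textbf{Proof of (c):} Here $\mu=0$. Let $\delta_d=(\alpha T^*)^d/d!$ and $T_d=T^*(1+g\delta_d)$, and fix $c$ with $z^*\le c\lambda^*$. Apply Lemma \ref{lem:taylor} with $\lambda=\lambda^*$, $z=z^*$ and $T=T_d$. For every fixed $g$, we have $\beta\sim2c\alpha T^*\delta_d$. The resulting function satisfies $\hat\zeta_d(0)=z^*+O(\delta_d)$ and $0\le\Gamma(\hat\zeta_d)\le\frac52\beta\lambda^*$. Proposition \ref{prop:up} applies as soon as $g>5c\alpha T^*\max_{p\in\cD}p^\T\lambda^*$. Together with \eqref{eq:order}, this proves (c).

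\medskip\noindent\textbf{Proof of (d):} Since $y^\T M\lambda^*=0$ and $M\lambda^*<0$, every multiplier has $y=0$. So $\cD$ consists of one left Perron vector $p>0$ of $B$, and $w=w_p$ is positive on $[0,1]$. We drop the superscript $X$, and write $\omega=\omega^X(w)>0$ and $a_d=N^{d+1}\zeta^*(\frac12)\ne0$. Then $E_d=\kappa_d\,\omega^\T|a_d|/d!$ is positive and superexponentially small.

Let $N_d\to N$. For a vector polynomial $r$ of degree at most $d$, define
\[
\cL_d(r)=\frac1{d!}\sum_{l=0}^dN_d^l\,r^{(d-l)}(\tfrac12)=\sum_{l=0}^d\frac{(d-l)!}{d!}N_d^l\,r_{[l]}.
\]
If $\dot\zeta=N_d\zeta+r$, then $\zeta^{(d+1)}$ solves the homogeneous equation. Its value at $\frac12$ is $N_d^{d+1}\zeta(\frac12)+d!\,\cL_d(r)$. Hence $\zeta$ is a polynomial of degree at most $d$ if and only if
\begin{equation}\label{eq:compat}
\cL_d(r)=-\frac{1}{d!}N_d^{d+1}\zeta(\tfrac12).
\end{equation}
Suppose that the components of $r$ belong to $\cK_d$. Using $d!/(d-l)!\ge(d/e)^l$ and Lemma \ref{lem:lead}(b), we obtain
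\begin{equation}\label{eq:tail}
\kappa_d\|\cL_d(r)-r_{[0]}\|\le C\sum_{l\ge1}\left(\frac{e\|N_d\|}{\sqrt d}\right)^l\left\|\int r\right\|=O(d^{-1/2})\left\|\int r\right\|.
\end{equation}

For the lower bound, choose certificates as in Proposition \ref{prop:low} with $t_d=\eps_d+o(E_d)$, and let $N_d=(1+t_d)N$. By (c), $(1+t_d)^{d+1}\to1$. By Proposition \ref{prop:low}(c), $\int r_d=O(t_d)$ and
\[
N_d^{d+1}\zeta_d(\tfrac12)=(1+t_d)^{d+1}a_d+O(\|N\|^{d+1}t_d).
\]
Since $\kappa_d\|N\|^{d+1}/d!\to0$, the relations \eqref{eq:compat} and \eqref{eq:tail} give
\[
\kappa_d\,(r_d)_{[0]}=-(1+t_d)^{d+1}\kappa_d\,a_d/d!+o(t_d).
\]
Applying Lemma \ref{lem:lead}(a) to each component, we find
\[
(1+o(1))t_d\ge\int w^\T r_d\ge(1-o(1))\kappa_d\,\omega^\T|(r_d)_{[0]}|\ge(1-o(1))E_d-o(t_d).
\]
Thus $\liminf\eps_d/E_d\ge1$.

For the upper bound, fix $g>1$ and set $T_d=T^*(1+gE_d)$ and $N_d=T_dM$. Let $\varphi_i^\pm$ be minimizers in Lemma \ref{lem:lead}(a) for the weight $w_i$. For $u\in\mathbb{R}^n$, let $r^u$ have components $u_i^+\varphi_i^++u_i^-\varphi_i^-\in\cK_d$. Then $r^u_{[0]}=u$.

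Apply \eqref{eq:tail} to each $\varphi_i^\pm$, placed in the $i$-th component. It shows that the map $u\mapsto\cL_d(r^u)-u$, which vanishes at $0$, has Lipschitz constant $O(d^{-1/2})$. By the contraction principle, the equation $\cL_d(r^u)=-(1+gE_d)^{d+1}a_d/d!$ has a solution for large $d$, and
\[
u=-a_d/d!+o(\|a_d\|/d!).
\]
Let $\hat\zeta_d$ solve $\dot\zeta=N_d\zeta+r^u$ with $\hat\zeta_d(\frac12)=\zeta^*(\frac12)$. By \eqref{eq:compat}, it belongs to $\cZ_d(T_d)$. Moreover,
\[
\int w^\T r^u\sim\kappa_d\,\omega^\T|u|\sim E_d.
\]
Since $w>0$, it follows that $\hat\zeta_d(0)=z^*+O(E_d)$, $\Gamma(\hat\zeta_d)=O(E_d)$ and $p^\T\Gamma(\hat\zeta_d)\sim E_d$. Proposition \ref{prop:up} with $\delta_d=E_d$ gives $\eps_d\le gE_d$ for large $d$. Letting $g\downarrow1$ completes the proof.\hfill$\diamondsuit$

\begin{remark}[The slow regime is open]
The threshold $T^*$ is continuous on the set of pairs $(A,J)$ satisfying Assumption \ref{ass}. Upper semicontinuity holds because \eqref{eq:LP} is strict. If the thresholds of a converging sequence of pairs tended to $T<T^*$, we would obtain $\lambda\ne0$ with $M\lambda\le0$ and $e^{TM}G\lambda\le\lambda$. Then $B\lambda\le e^{(T^*-T)M}\lambda<\lambda$, contradicting Proposition \ref{prop:crit}(a). Hence $\rho(Je^{AT^*})<1$ persists under small perturbations that keep the system positive.
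\end{remark}

\subsection{Examples}\label{sec:ex}

\begin{example}[Superexponential regime]
Table 1 of \cite{Briat17} concerns the matrices
\[
A=\begin{bmatrix}-3&1\\2&-8\end{bmatrix},\qquad J=\begin{bmatrix}1&J_{12}\\2&1\end{bmatrix},\qquad J_{12}\in\{1,3\}.
\]
The thresholds are $T^*\approx0.2443$ and $T^*\approx0.3615$. The vector $\lambda^*$ is approximately proportional to $(1,0.317)$ and $(1,0.333)$, respectively, and Theorem \ref{th:main}(d) applies in both cases. Table \ref{tab} compares the reported dwell-times with a numerical evaluation of \eqref{eq:E}. Although the formula is asymptotic, it is close to the reported values from degree four onward.

\begin{table}[h]
\centering
\caption{Dwell-times reported in \cite[Table 1]{Briat17} and the values $T^*(1+E_d^X)$.}\label{tab}
\begin{tabular}{|c||c|c|c||c|c|c|}
\hline
&\multicolumn{3}{c||}{$J_{12}=1$}&\multicolumn{3}{c|}{$J_{12}=3$}\\
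Method&$d$&Reported&Formula&$d$&Reported&Formula\\
\hline\hline
Handelman&3&0.2598&0.2617&3&0.4698&0.4739\\
&5&0.2450&0.2451&6&0.3636&0.3638\\
&7&0.2443&0.2443&10&0.3615&0.3615\\
\hline
SOS&2&0.2769&0.273&2&0.6078&0.490\\
&4&0.2450&0.2450&4&0.3686&0.3681\\
&6&0.2444&0.2443&6&0.3617&0.3617\\
\hline
\end{tabular}
\end{table}

For the piecewise linear relaxation, we find $L\approx0.569$ and $L\approx1.202$. The values reported for the discretization orders $d_g=51,101,151$ are larger than $T^*(1+L/d_g)$. They agree to within $2\cdot10^{-4}$ with $\frac{d_g}{d_g-1}T^*\big(1+\frac{L}{d_g-1}\big)$. Together with the reported $2d_g$ unknowns, this suggests that $d_g-1$ pieces of length $T/d_g$ were used. We have not been able to verify this.
\end{example}

\begin{example}[Boundary layer]\label{ex:layer}
Let
\[
A=\begin{bmatrix}-3&1\\1&-3\end{bmatrix},\qquad J=\begin{bmatrix}1&0\\12/5&0\end{bmatrix}.
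\]
With $a=e^{-2T}$ and $\lambda=(\ell_1,\ell_2)$, we have
\[
e^{TM}G\lambda=\frac12\left(\ell_1+\frac{12}5\ell_2\right)\begin{bmatrix}a+a^2\\a-a^2\end{bmatrix}.
\]
Since $M\lambda<0$ forces $\ell_2>\ell_1/3$, condition \eqref{eq:LP} requires $a<2/3$. Conversely, for $a<2/3$ it has solutions near $(3,1)$. Thus $T^*=\frac12\log\frac32$ and $\rho(Je^{AT^*})=37/45$.

Up to a common factor, $\lambda^*=(3,1)$, $\zeta^*(1)=(3,3/5)$ and $\mu=(0,2/5)$. The multipliers are proportional to $(1,0)$, so $K=(2/5)/(42/5)=1/21$. Theorem \ref{th:main}(b) gives
\[
\eps_d^H\sim\frac1{21d},\qquad\eps_d^S\sim\frac{j_0^2}{21d^2}.
\]
These equivalents reach $10^{-6}$ at about $d=48\,000$ and $d=525$, respectively.
\end{example}

\section{Removing the boundary layer}\label{sec:dec}

The layer appears because \eqref{eq:bc} uses $\zeta(1)$ both as the end value of the clock-dependent function and as the Lyapunov vector once the minimum dwell-time has elapsed. We separate these roles and replace \eqref{eq:bc} by
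\begin{equation}\label{eq:dec}
\lambda>0,\qquad M\lambda<0,\qquad G\lambda<\zeta(0),\qquad\zeta(1)\le\lambda.
\end{equation}
The conditions remain affine in $A$ and $J$. Their Handelman relaxation is the linear program formed by \eqref{eq:avg} and \eqref{eq:dec}, with $\zeta(0)=c_0$ and $\zeta(1)=c_d$. Let $\hat T_d$ be the infimum of the $T>0$ for which it is feasible.

\begin{theorem}[Decoupled conditions]\label{th:dec}
Let $A$ be Metzler and $J$ nonnegative. The following statements hold:
\begin{enumerate}[(a)]
\item Conditions \eqref{eq:flow} and \eqref{eq:dec} imply \eqref{eq:LP}. Moreover, $T^*\le\hat T_d\le T_d^H$.
\item Suppose that $\lambda>0$, $M\lambda<0$, $G\lambda\le c\lambda$ and $e^{TM}G\lambda\le(1-\eta)\lambda$, with $c,\eta>0$. Whatever the dimension $n$, the decoupled program of order $d\ge1$ is feasible at $T$ whenever
\[
5c\,\frac{(\alpha T)^{d+1}}{d!}\le\eta.
\]
\item Under Assumption \ref{ass}, $\hat T_d-T^*=O\big((\alpha T^*)^d/d!\big)$, whatever the value of $\rho(Je^{AT^*})$.
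\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of (a):} We have $e^{TM}G\lambda<e^{TM}\zeta(0)\le\zeta(1)\le\lambda$. The choice $\lambda=\zeta(1)$ recovers \eqref{eq:bc}.

\noindent\textbf{Proof of (b):} Apply Lemma \ref{lem:taylor} with $z=G\lambda$. Since $0<\frac52\beta\le\eta$, the resulting $\zeta$ satisfies \eqref{eq:dec}.

\noindent\textbf{Proof of (c):} Take $\lambda_1$ from Proposition \ref{prop:crit}(e) with $v=\dot\zeta^*(1)$. For $t>0$, set $\lambda=\lambda^*+t\lambda_1$ and $T=T^*(1+t)$. Then $M\lambda<0$ and
\[
\lambda-e^{TM}G\lambda=\mu+t\big((I-B)\lambda_1-\dot\zeta^*(1)\big)+O(t^2).
\]
For small $t$, the hypotheses of (b) therefore hold with a fixed $c$ and with $\eta=\eta_0t$, for some $\eta_0>0$. Take $t=C(\alpha T^*)^d/d!$ with $C>5c\alpha T^*/\eta_0$. Since $(1+t)^{d+1}\to1$, the inequality in (b) holds for large $d$.
\end{proof}

\begin{example}[Example \ref{ex:layer} continued]
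Let $T=T^*(1+10^{-6})$. A vector $\lambda$ close to $(3,1)$ satisfies the hypotheses of Theorem \ref{th:dec}(b) with $c=2$ and $\eta=5\cdot10^{-7}$. Since $10(3T)^{10}/9!<2\cdot10^{-7}$, the decoupled linear program of order $d=9$ already has relative error at most $10^{-6}$.
\end{example}

\section{Conclusion}

Under Assumption \ref{ass}, the number $\rho(Je^{AT^*})$ decides whether the polynomial relaxations of the minimum dwell-time conditions converge superexponentially or at the exact orders $1/d$ and $1/d^2$. The piecewise linear relaxation converges at order $1/d$ in both cases. Two changes to that linear program make it superexponential in both regimes without ever making it more conservative: averaging the constraints at each node, and decoupling the terminal vector.

The exact rates obtained here do not cover reducible flow matrices, which include the impulsive representations of switched systems. Range dwell-time, uncertain systems and stabilization also remain to be studied.

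\end{document}
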